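# Definite Pseudo-hermitian Eigenproblems at Nearly Hermitian Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest excitation energies of a material are interior eigenvalues of a pseudo-hermitian Hamiltonian $H$ of size $n$. Polynomial filters reach them by folding the spectrum, which gives up the square-root acceleration of hermitian eigensolvers. We prove that this loss is avoidable for every definite Hamiltonian. In exact arithmetic and for $\|H\|\le1$, a randomized algorithm returns the $k$ smallest positive eigenpairs with structured backward error $\varepsilon$ after $O(k\varepsilon^{-1/2}\log^3(n/\varepsilon))$ matrix-vector products. No spectral gap or condition number enters this bound. The same cost suffices for the smallest positive eigenpairs of any hermitian pencil $M-\lambda N$ with $M\succ0$. We also determine the price of the coupling block. For small $g$ and large enough $n$, computing Ritz pairs whose values are accurate to $g$ takes $k\min\{\chi^{1/4}g^{-1/2},g^{-1}\}$ products in the worst case, up to logarithms, where $\chi\ge1$ measures the coupling. Finally, we construct arbitrarily weakly coupled Hamiltonians on which every polynomial filter in $H$, applied to an independent starting block, needs degree greater than $1/g$.

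**Key words.** Pseudo-hermitian Hamiltonian, Bethe–Salpeter equation, definite pencil, Chebyshev filter, oblique Rayleigh–Ritz, backward error, matrix-vector complexity

## 1. Introduction

Discretizing the Bethe–Salpeter equation (BSE) produces a Hamiltonian of size $n=2m$,

$$
H=\begin{bmatrix}A&B\\-\bar B&-\bar A\end{bmatrix},\qquad A=A^*,\quad B=B^T. \tag{1.1}
$$

We call it *definite* when

$$
M:=SH=\begin{bmatrix}A&B\\\bar B&\bar A\end{bmatrix}\succ0,\qquad\text{where}\quad S:=\begin{bmatrix}I&0\\0&-I\end{bmatrix}. \tag{1.2}
$$

Its eigenvalues are then $\pm\lambda_i$ with $0<\lambda_1\le\dots\le\lambda_m$, and applications ask for the first $k$ positive eigenpairs. The Tamm–Dancoff approximation (TDA) sets $B=0$. It places the wanted eigenvalues at the edge of a hermitian spectrum, where a Chebyshev polynomial of degree about $\varepsilon^{-1/2}$ resolves a distance $\varepsilon\|H\|$. When $B$ is kept, they lie in the middle of the spectrum, where the same resolution can require degree $\varepsilon^{-1}$.

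This paper asks whether the full problem is really harder than its TDA. Measured by backward error and matrix-vector products, it is not, apart from logarithmic factors. Measured by the error in the energies, the worst-case overhead is an explicit function of the coupling.

We first review earlier work and collect the needed facts on hermitian filters and definite pencils. We then build the eigensolver one component at a time, analyze its dependence on the coupling, and prove lower bounds.

### 1.1. State-of-the-art

Throughout this discussion the matrices have norm at most one, and $\tilde O$ hides logarithms. For a hermitian matrix, randomized block Krylov methods approximate $k$ extreme eigenpairs to accuracy $\varepsilon$ with $\tilde O(k/\sqrt\varepsilon)$ products, whatever the gaps [17]. Lower bounds of the same order are known for this and closely related tasks [3, 6, 20, 24].

For the definite BSE, Di Napoli, Richefort and Wu [10] extended the ChASE eigensolver with the aim of matching its hermitian convergence and performance. They filter with polynomials in $H^2$ and extract eigenpairs by an oblique Rayleigh–Ritz step. They observe that squaring slows convergence, and their error bound involves the inverse of the projected matrix $Q^*SQ$. Structured Lanczos methods [2] also work in Krylov spaces of $H$.

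A second family of methods works with the hermitian matrices $M-tN$ attached to a pencil. It includes inverse-free Krylov methods [11, 18] and indefinite versions of LOBPCG [14, 19]. Filters in $M-tN$ have also been used to count eigenvalues [9]. We know of no global complexity bound for these eigensolvers that is free of gaps and conditioning. One extreme eigenvalue can be located at hermitian cost by bisection on $t$, as in [22]. Repeating such a search for each of $k$ eigenvalues costs $\tilde O(k^2/\sqrt\varepsilon)$ products.

The strongest general bound we know that is linear in $k$ is due to Allen-Zhu and Li [1]. They reach relative eigenvalue accuracy $\delta$ with $\tilde O(k\sqrt{\operatorname{cond}(M)/\delta})$ products. For backward error $\varepsilon$, a shift of $M$ caps the condition number near $1/\varepsilon$, and taking $\delta\approx\varepsilon$ gives $\tilde O(k/\varepsilon)$. Backward error bounds independent of conditioning have recently been obtained for linear systems; see [7] and its references.

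Our goal is to close this quadratic gap. All results are in exact arithmetic, and the algorithms succeed with probability at least $0.99$. After the preliminaries of Sections 2 and 3, we prove the following.

- **Hermitian cost (Section 4).** For every definite $H$, $\tilde O(k/\sqrt\varepsilon)$ products yield the exact $k$ smallest positive eigenpairs of one definite Hamiltonian within distance $\varepsilon$ of $H$ (Theorem 4.4). The same holds for every pencil with $M\succ0$ and at least $k$ positive eigenvalues (Theorem 4.5).
- **The price of the coupling (Section 5).** Put $\beta=\|A^{-1/2}B\bar A^{-1/2}\|$, and suppose that a bound $\chi\ge(1+\beta)/(1-\beta)$ is known. Then $\tilde O(k\min\{\chi^{1/4}g^{-1/2},g^{-1}\})$ products give Ritz pairs whose values are accurate to $g$ (Theorem 5.2). Given a spectral gap, the number of block multiplications has the hermitian Chebyshev form, multiplied by $\chi^{1/4}$ (Theorem 5.3).
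- **Optimality (Section 6).** For small tolerances and large enough dimension, Theorems 4.4 and 5.2 are optimal up to logarithms among all randomized matrix-vector algorithms. Polynomial filters in $H$ can need quadratically more block multiplications, even for arbitrarily small $\beta$.

The method rests on one observation. If $M-tN$ is positive definite on a subspace for two values of $t$, then its compression to that subspace is invertible in the whole vertical strip between them. A few hermitian filters find such a subspace of codimension at most $2k$ for a nearby problem. Polylogarithmically many positive definite block solves then capture all $k$ eigenvectors at once.

Eliminating a block and approximating its dependence on the spectral parameter is an idea from substructuring [4, 12], and logarithmically spaced samples come from reduced basis theory [15]. The new ingredient is a choice of the eliminated subspace that makes every solve positive definite with condition number $O(1/\varepsilon)$.

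## 2. Chebyshev filtering of hermitian matrices

Norms are spectral or Euclidean. The eigenvalues of a hermitian matrix $T$ are $\omega_1(T)\le\omega_2(T)\le\cdots$. We write "$T\succeq\gamma$ on $\mathcal Y$" if $y^*Ty\ge\gamma\|y\|^2$ for all $y\in\mathcal Y$. A matrix $P$ also stands for its range, and $P^\perp$ is the orthogonal complement of that range.

We count matrix-vector products with the input. A *pass* is one multiplication of the input by a block of vectors, and its *width* is the size of the block. Small dense eigenproblems are solved exactly.

Let $C_d$ be the Chebyshev polynomial of degree $d$, and put $p(x)=C_d(1-x)$. The routine $\mathrm{Filter}(T,k,\tau)$ draws a fresh $n\times k$ standard complex Gaussian matrix $G$. It returns $k$ orthonormal columns whose span contains the range of $p(T)G$. We need the following form of the usual analysis of randomized filtering.

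**Lemma 2.1.** *Let $T$ be hermitian with $\|T\|\le2$, and let $k<n$, $0<\tau\le1/3$ and $0<q<1$. There is a degree $d=O(\tau^{-1/2}\log(n/(\tau q)))$ for which $P=\mathrm{Filter}(T,k,\tau)$ satisfies the following with probability at least $1-q$.*

*(a) If $\omega_k(T)\le-\tau$, then $T\prec0$ on $P$.*

*(b) If $\omega_{k+1}(T)\ge-2\tau$, then $T\succeq-4\tau$ on $P^\perp$.*

*Proof.* Write $T=U_1D_1U_1^*+U_2D_2U_2^*$, where $D_1$ holds the $k$ smallest eigenvalues. Put $G_i=U_i^*G$ and $F=G_2G_1^{-1}$. The squared norm of each row of $G_1^{-1}$ is the reciprocal of a standard exponential variable. A union bound and Markov's inequality give $\|G_1^{-1}\|_F^2\le2k^2/q$ and $\|G_2\|_F^2\le2nk/q$ with probability at least $1-q$. On this event $\|F\|\le2n^2/q$. The range of $P$ contains all vectors

$$
y(c)=U_1p(D_1)c+U_2p(D_2)Fc,\qquad c\in\mathbb C^k. \tag{2.1}
$$

We have $|p|\le1$ on $[0,2]$, and $p(-x)=\cosh(d\operatorname{arcosh}(1+x))$ increases for $x\ge0$. The derivative of $\operatorname{arcosh}(1+x)$ is at least $1/(3\sqrt\tau)$ on $(0,3\tau]$. Hence both $p(-\tau)$ and $p(-3\tau)/p(-2\tau)$ are at least $R:=\frac12e^{d\sqrt\tau/3}$. Choose $d$ so that $\tau R^2>8n^4/q^2$. Then $\tau R^2>2\|F\|^2$.

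In case (a), use $xp(x)^2\le2$ on $[-2,2]$ to obtain
$$y(c)^*Ty(c)\le(-\tau R^2+2\|F\|^2)\|c\|^2<0\qquad(c\ne0).$$
These vectors therefore form a $k$-dimensional space, which is the range of $P$.

In case (b), let $U_0$ consist of the eigenvectors with eigenvalue below $-3\tau$. They are columns of $U_1$. By (2.1), for every $a$ the range of $P$ contains a vector $U_0a+e$ with $\|e\|\le\|F\|\|a\|/R$. A unit vector $y\in P^\perp$ thus has $\|U_0^*y\|\le\|F\|/R$. It follows that $y^*Ty\ge-3\tau-2\|F\|^2/R^2\ge-4\tau$. ∎

Each algorithm below calls this routine a logarithmic number of times. We choose $q$ so that all calls succeed together with probability at least $0.99$, and we argue on that event.

## 3. Properties of definite pencils and Hamiltonians

Let $M\succ0$, let $N$ be hermitian, and put $T(t)=M-tN$. The positive eigenvalues of $Mv=\lambda Nv$ are denoted by $\lambda_1(M,N)\le\lambda_2(M,N)\le\cdots$, and the list is continued by $+\infty$. We omit $N$ when it is clear. Since $T(t)$ is congruent to $I-tM^{-1/2}NM^{-1/2}$, for $t>0$ we have

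$$
\lambda_i(M)<t\iff\omega_i(T(t))<0\iff T(t)\prec0\text{ on some }i\text{-dimensional subspace}. \tag{3.1}
$$

The same holds with non-strict inequalities. Consequently, for positive definite $M,M'$ and $c>0$,

$$
M\preceq cM'\quad\Longrightarrow\quad\lambda_i(M)\le c\,\lambda_i(M'). \tag{3.2}
$$

The *Ritz values* on a subspace $\mathcal V$ with basis $Q$ are $\theta_i=\lambda_i(Q^*MQ,Q^*NQ)$. By (3.1), $\theta_i\ge\lambda_i(M)$. The Ritz vectors $x_i\in\mathcal V$ satisfy $T(\theta_i)x_i\perp\mathcal V$, and we normalize them by $x_i^*Nx_j=\delta_{ij}$. For $N=S$ this is the oblique Rayleigh–Ritz procedure of [10]. Invertibility of $Q^*NQ$ is not required.

Let $K=\begin{bmatrix}0&I\\I&0\end{bmatrix}$. We call a hermitian matrix $E$ *structured* if $K\bar EK=E$, which is equivalent to $SE$ having the form (1.1). We call a subspace *symmetric* if it is invariant under $x\mapsto K\bar x$. The orthogonal complement of a symmetric subspace is symmetric, and the orthogonal projectors onto both are structured. For structured $M$ and real $t$,

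$$
K\,\overline{(M-tS)x}=(M+tS)K\bar x. \tag{3.3}
$$

A definite Hamiltonian therefore has an eigenvector matrix $V=[V_+,K\bar V_+]$ with

$$
V^*SV=S,\qquad V^*MV=\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_m,\lambda_1,\dots,\lambda_m). \tag{3.4}
$$

We measure the coupling by the smallest number $\chi(H)$ such that $SMS\preceq\chi(H)M$. A congruence with $\operatorname{diag}(A,\bar A)^{-1/2}$ shows that

$$
\chi(H)=\frac{1+\beta}{1-\beta},\qquad\beta=\|A^{-1/2}B\bar A^{-1/2}\|<1.
$$

Thus $\chi(H)=1$ in the TDA. The next two results show how this number controls sensitivity. Closely related bounds are known for symplectic eigenvalues [5, 13].

**Theorem 3.1.** *The eigenvector matrix in (3.4) satisfies $\|V\|^2\le\sqrt{\chi(H)}$.*

*Proof.* From $V^{-1}=SV^*S$ and $S\Lambda S=\Lambda$ we obtain $SMS=V\Lambda V^*$. The matrix $Y=VV^*$ therefore satisfies $YMY=SMS\preceq\chi(H)M$. Evaluating this inequality at a top eigenvector of $Y$ gives $\|Y\|^2\le\chi(H)$. ∎

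**Lemma 3.2.** *Let $H$ be definite with $\|H\|\le1/2$, and let $0<\tau\le1/2$. Then for $i\le m$,*
$$\lambda_i(M+\tau I,S)\le\lambda_i+\min\{\sqrt{\chi(H)}\,\tau,\ 3\sqrt\tau\}.$$

*Proof.* On the span of the first $i$ columns of $V$, the matrix $M+\tau I-tS$ is negative definite for every $t>\lambda_i+\tau\|V\|^2$. Together with (3.1) and Theorem 3.1, this gives the first bound.

For the second, put $s_j=4^{-j}\tau$. The spectrum of $M+s_{j+1}I$ lies in $[s_{j+1},1]$, so the corresponding Hamiltonian has coupling at most $1/s_{j+1}$. The first bound gives
$$\lambda_i(M+s_jI)-\lambda_i(M+s_{j+1}I)\le(s_j-s_{j+1})/\sqrt{s_{j+1}}=\tfrac32\sqrt{s_j}.$$
Summing over $j\ge0$ completes the proof. ∎

## 4. An eigensolver without folding

The eigensolver has three components. *(i) Separation.* Hermitian filters find a small subspace outside which the pencil is nearly positive on the whole interval of interest. *(ii) Search space.* Positive definite solves at explicit shifts complete this subspace, so that every Ritz pair in the interval has a small residual. *(iii) Backward error.* One perturbation makes the Ritz pairs exact and leaves no eigenvalue missing.

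In Sections 4.1–4.3 we assume $M\succ0$ and $\|M\|,\|N\|\le1$. In particular $\|T(t)\|\le2$ for $t\in[0,1]$.

### 4.1. Finding a separating subspace

**Lemma 4.1.** *Let $k<n$ and $0<\tau\le1/3$, and suppose that $\omega_k(T(1/2))\le-\tau$. Then $O(\log(1/\tau))$ calls of $\mathrm{Filter}(\cdot,k,\tau)$ produce $\sigma\in(0,1/2]$ and an $n\times k$ orthonormal matrix $P_0$ such that*
$$T(\sigma)\prec0\ \text{ on }P_0,\qquad T(\sigma)\succeq-4\tau\ \text{ on }P_0^\perp.$$

*Proof.* Start with $s=0$, $\sigma=1/2$ and $P_0=\mathrm{Filter}(T(1/2),k,\tau)$. While $\sigma-s>\tau$, put $t=(s+\sigma)/2$ and $P=\mathrm{Filter}(T(t),k,\tau)$. If $P^*T(t)P\prec0$, replace $(\sigma,P_0)$ by $(t,P)$. Otherwise replace $s$ by $t$.

By Lemma 2.1(a), we always have $\omega_k(T(s))>-\tau$ and $T(\sigma)\prec0$ on $P_0$. At termination, Weyl's inequality gives $\omega_{k+1}(T(\sigma))\ge\omega_k(T(\sigma))>-2\tau$. Lemma 2.1(b), applied to the call that produced $P_0$, gives the second claim. ∎

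The subspace $P_0$ need not be close to an invariant subspace of the pencil. Only the two sign conditions will be used.

### 4.2. The search space and the Rayleigh–Ritz procedure

Let $P$ have $p$ orthonormal columns, and put $\Pi=I-PP^*$. Let $0<b\le1$ and $0<\eta\le\gamma\le1/2$, and assume that

$$
T(0)\succeq\gamma\quad\text{and}\quad T(b)\succeq\gamma\qquad\text{on }P^\perp. \tag{4.1}
$$

Write $C(t)$ for the restriction of $\Pi T(t)$ to $P^\perp$. By convexity, its spectrum lies in $[\gamma,2]$ for $0\le t\le b$. Define

$$
Z(t)=-C(t)^{-1}\Pi\,T(t)P.
$$

An eigenvector with eigenvalue $\lambda\in(0,b]$ has the form $Pc+Z(\lambda)c$. We sample $Z$ at the shifts

$$
t_j=\psi\Big(\cos\frac{j\pi}J\Big),\quad0\le j\le J,\qquad
\psi(x)=\frac b2+\frac{b+\gamma}2\tanh(ax),\quad\tanh a=\frac b{b+\gamma}. \tag{4.2}
$$

Let $\hat Z_j$ be the result of $d$ steps of Chebyshev iteration for the system defining $Z(t_j)$, started from zero and based on the interval $[\gamma,2]$. All these systems can share each pass.

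**Theorem 4.2.** *Under (4.1), there are $J=O(\log(1/\gamma)\log(1/\eta))$ and $d=O(\gamma^{-1/2}\log(1/\eta))$ such that the following holds on every subspace $\mathcal V$ containing the columns of $P,\hat Z_0,\dots,\hat Z_J$.*

*(a) Every Ritz pair $(\theta,x)$ with $0<\theta\le b$ satisfies $\|(M-\theta N)x\|\le\eta\|x\|$.*

*(b) For every $i$, we have $\min\{\theta_i,b\}\le\lambda_i(M+\eta I,N)$.*

*Proof.* We first approximate $Z$ on the whole interval. Let $z$ lie in the complex disc with diameter $[-\gamma/2,b+\gamma/2]$. The hermitian part of $C(z)$ is $C(\operatorname{Re}z)\succeq\gamma/2$, so $\|C(z)^{-1}\|\le2/\gamma$. Since $\|T(z)\|\le3$, the function $Z$ is analytic in this disc and $\|Z(z)\|\le6/\gamma$.

Put $L=\log(3/\gamma)$ and $\rho=1+1/(2L)$. Then $a=\frac12\log(1+2b/\gamma)\le L$. In the Bernstein ellipse with parameter $\rho$ we have $|\operatorname{Im}(ax)|\le1/2<\pi/4$, and hence $|\tanh(ax)|<1$. So $\psi$ maps this ellipse into the disc, and it maps $[-1,1]$ bijectively onto $[0,b]$.

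A function analytic and bounded by $M_0$ in the ellipse differs from its degree-$J$ Chebyshev interpolant by at most $4M_0\rho^{-J}/(\rho-1)$ on $[-1,1]$ [21, Theorem 8.2]. This applies to $Z\circ\psi$ after pairing with unit vectors on both sides. The Lebesgue constant of the nodes is at most $J+1$ [21, Theorem 15.2]. The standard estimate for Chebyshev iteration gives $\|\hat Z_j-Z(t_j)\|\le(4/\gamma)e^{-d\sqrt\gamma}$.

Let $\hat Z(t)$ interpolate the matrices $\hat Z_j$ by a polynomial in $\psi^{-1}(t)$. Its columns lie in $\mathcal V\cap P^\perp$. For $J$ and $d$ of the stated sizes,

$$
\|\hat Z(t)-Z(t)\|\le\frac{48L}\gamma\rho^{-J}+\frac{4(J+1)}\gamma e^{-d\sqrt\gamma}\le\frac\eta2,\qquad0\le t\le b. \tag{4.3}
$$

Next, write any vector as $y=Pc+w$ with $w\in P^\perp$, and put $e=w-Z(t)c$. Block elimination gives

$$
\Pi T(t)y=C(t)e,\qquad y^*T(t)y=c^*F(t)c+e^*C(t)e, \tag{4.4}
$$

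where $F(t)=(P+Z(t))^*T(t)(P+Z(t))$ is the Schur complement.

For (a), apply (4.4) with $y=x$ and $t=\theta$. The residual $r=T(\theta)x$ is orthogonal to $P$, so $r=C(\theta)e$. It is also orthogonal to $w-\hat Z(\theta)c\in\mathcal V$. Hence
$$\|r\|^2\le2e^*C(\theta)e=2r^*e=2r^*\big(\hat Z(\theta)-Z(\theta)\big)c\le\eta\|r\|\|c\|.$$
Since $\|c\|\le\|x\|$, this proves (a).

For (b), suppose that $\lambda_i(M+\eta I)<t\le b$. Then $T(t)+\eta I\prec0$ on some $i$-dimensional space. Map each nonzero $y=Pc+w$ in this space to $\hat y=Pc+\hat Z(t)c\in\mathcal V$. By (4.3) and (4.4),
$$\hat y^*T(t)\hat y\le c^*F(t)c+\tfrac12\eta^2\|c\|^2\le y^*T(t)y+\eta\|y\|^2<0.$$
The linear map $y\mapsto\hat y$ is therefore injective, and (3.1) gives $\theta_i<t$. This implies (b). ∎

Neither conclusion involves a gap or the inverse of $Q^*NQ$. Part (a) excludes spurious Ritz pairs in the interval, and part (b) excludes missed eigenvalues up to the perturbation $\eta I$.

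### 4.3. From residuals to exact eigenpairs

We now show that a single perturbation accounts for all the computed pairs and for their position in the spectrum.

**Theorem 4.3.** *Let $0<\mu\le\gamma\le1/10$ and $0<\sigma\le1/2$. Suppose that*
$$M\succeq\mu I,\qquad\lambda_k(M,N)\le\sigma,\qquad T(0)\succeq2\gamma\ \text{ and }\ T(\sigma)\succeq2\gamma\ \text{ on }P^\perp.$$
*Take $\mathcal V$ as in Theorem 4.2, with $b=\sigma+\gamma$ and $\eta=\mu^3/(10n^2)$. Then there is a hermitian $E$ with $\|E\|\le\mu/2$ such that the first $k$ Ritz pairs are the $k$ smallest positive eigenpairs of $(M+E,N)$. If $N=S$, $M$ is structured and $\mathcal V$ is symmetric, then $E$ can be chosen structured.*

*Proof.* Condition (4.1) holds because $\|N\|\le1$. Put $\xi=\mu/(5n)$, so that $M+\eta I\preceq(1+\xi)M$. By (3.2), $\lambda_k(M+\eta I)\le\sigma+\gamma/2<b$. Theorem 4.2(b) then gives $\theta_k\le b-\gamma/2$. On the other hand $T(b)\succ0$ on a space of codimension $p$, so $\theta_{p+1}\ge\lambda_{p+1}(M)>b$.

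The differences $\min\{\theta_{j+1},b\}-\min\{\theta_j,b\}$ for $k\le j\le p$ thus sum to at least $\gamma/2$. There are at most $n$ of them. So there is an index $j\ge k$ with $\theta_j<b$ and

$$
\min\{\theta_{j+1},b\}-\theta_j\ge\frac\gamma{2n}. \tag{4.5}
$$

Let $X$ and $\Theta$ hold the first $j$ Ritz vectors and values. In the structured case, append the vectors $K\bar x_i$ and the values $-\theta_i$ for $i\le j$. By (3.3) these are Ritz pairs with the same residual norms. Ritz vectors for distinct values are $N$-orthogonal. In both cases, therefore, $\Sigma=X^*NX$ is a diagonal matrix of signs and $X^*MX=|\Theta|\preceq I$. In particular, $X$ has at most $n$ columns and $\|X\|\le\mu^{-1/2}$. Define

$$
R=MX-NX\Theta,\qquad Y=NX\Sigma,\qquad E=-RY^*-YR^*.
$$

Since $Y^*X=I$ and $R^*X=0$, we have $(M+E)X=NX\Theta$. Theorem 4.2(a) gives $\|R\|\le\eta\|X\|_F\le\eta\sqrt{n/\mu}$. Hence $\|E\|\le2\eta\sqrt n/\mu\le\xi\mu\le\mu/2$. In the structured case, the map $x\mapsto K\bar x$ exchanges the two halves of the columns of $R$, and likewise those of $Y$. This gives $K\bar EK=E$.

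It remains to count eigenvalues. We have $M+E\succeq(1-\xi)M\succeq(1-2\xi)(M+\eta I)$. By (3.2), Theorem 4.2(b) and (4.5),
$$\lambda_{j+1}(M+E)\ge\min\{\theta_{j+1},b\}-2\xi>\theta_j.$$
The perturbed pencil thus has at most $j$ eigenvalues in $(0,\theta_j]$. The independent eigenvectors $x_1,\dots,x_j$ account for all of them. ∎

### 4.4. The complete workflow

Lemma 4.1 gives positivity on $P_0^\perp$ only up to $4\tau$. We restore it by adding a small multiple of the projector $\Pi$, which changes nothing on $P_0$.

> **Algorithm 1.** Workflow for definite Hamiltonians
>
> **Input:** a definite $H$ with $\|H\|\le1$, an integer $k\le m$, and $\varepsilon\in(0,1/2]$.
>
> 1. Set $\tau=\varepsilon/50$ and $M_1=\frac15SH+\tau I$.
> 2. Compute $\sigma$ and $P_0$ for the pencil $(M_1,S)$ by Lemma 4.1.
> 3. Let $P$ be an orthonormal basis of the range of $[P_0,K\bar P_0]$. Set $M_2=M_1+6\tau(I-PP^*)$.
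> 4. For the pencil $(M_2,S)$, compute $\hat Z_0,\dots,\hat Z_J$ with $\gamma=\tau$, $b=\sigma+\tau$ and $\eta=\tau^3/(10n^2)$.
> 5. Apply Rayleigh–Ritz to $(M_2,S)$ on the span of $P$, all $\hat Z_j$ and all $K\overline{\hat Z_j}$.
>
> **Output:** the pairs $(5\theta_i,x_i)$ for $i\le k$.

**Theorem 4.4.** *Let $H$ be definite with $\|H\|\le1$, and let $k\le m$ and $0<\varepsilon\le1/2$. With probability at least $0.99$, Algorithm 1 returns the $k$ smallest positive eigenvalues, with $S$-orthonormal eigenvectors, of a definite Hamiltonian $\hat H$ of the form (1.1) satisfying*
$$SH\preceq S\hat H\preceq SH+\varepsilon I.$$
*It uses $O(k\varepsilon^{-1/2}\log^3(n/\varepsilon))$ products with $H$, in $O(\varepsilon^{-1/2}\log^2(n/\varepsilon))$ passes.*

*Proof.* On the first $m$ coordinates, $M_1-S/2\preceq\frac15+\tau-\frac12\le-\tau$. So Lemma 4.1 applies. The matrix $M_2$ is structured, and $\tau I\preceq M_2\preceq I$.

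On $P_0$ it agrees with $M_1$, so $\lambda_k(M_2,S)<\sigma$. On $P^\perp\subseteq P_0^\perp$ we have $M_2\succeq7\tau$ and $M_2-\sigma S\succeq2\tau$. Theorem 4.3 with $\mu=\gamma=\tau$ provides a structured $E$ with $\|E\|\le\tau/2$. Put $\hat M=M_2+E$. Then

$$
\tfrac12\tau I\preceq\hat M-\tfrac15SH\preceq\tfrac{15}2\tau I, \tag{4.6}
$$

and $\hat H=5S\hat M$ has the stated properties.

Line 2 takes $O(\varepsilon^{-1/2}\log(1/\varepsilon)\log(n/\varepsilon))$ passes of width $k$. Lines 4 and 5 take $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ passes of width $O(k\log(1/\varepsilon)\log(n/\varepsilon))$. ∎

Apart from these products, the algorithm uses $\tilde O(nk^2/\sqrt\varepsilon)$ arithmetic operations and stores $\tilde O(k)$ vectors. The identity $S^2=I$ played no role in Sections 4.1–4.3, so the result extends to general pencils.

**Theorem 4.5.** *Let $M\succ0$ and let $N$ be hermitian, with $\|M\|,\|N\|\le1$. Suppose that $N$ has at least $k$ positive eigenvalues, where $k<n$, and let $0<\varepsilon\le1/2$. With probability at least $0.99$, one can compute the $k$ smallest positive eigenpairs of a hermitian pencil $(\hat M,\hat N)$ satisfying*
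$$\hat M\succ0,\qquad\|\hat M-M\|\le\varepsilon,\qquad\|\hat N-N\|\le\varepsilon.$$
*The numbers of products and passes with $M$ and $N$ are as in Theorem 4.4.*

*Proof.* Divide $M$ and $N$ by $5$ and keep their names. With $\tau=\varepsilon/50$, put
$$M_1=M+\tau I,\qquad N_1=2(M+N+2\tau I).$$
Both have norm at most one. The matrix $M_1-N_1/2=-(N+\tau I)$ has at least $k$ eigenvalues below $-\tau$, so Lemma 4.1 applies. Run lines 2–5 of Algorithm 1 with $N_1$ in place of $S$, omitting the conjugate blocks.

As in the preceding proof, the first $k$ Ritz pairs are the $k$ smallest positive eigenpairs of a pencil $(\hat M,N_1)$ with $\frac12\tau I\preceq\hat M-M\preceq\frac{15}2\tau I$. The search space contains $P_0$, so $\theta_k<\sigma\le1/2$.

Put $\hat N=N_1/2-\hat M$. Then $\hat N-N=2\tau I-(\hat M-M)$ has norm at most $6\tau$, and
$$\hat M-tN_1=(1-2t)\hat M-2t\hat N.$$
The map $t\mapsto2t/(1-2t)$ is an increasing bijection from $(0,1/2)$ onto $(0,\infty)$. It carries the computed pairs to the $k$ smallest positive eigenpairs of $(\hat M,\hat N)$. Undoing the scaling completes the proof. ∎

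Both matrices may be arbitrarily ill-conditioned, and $N$ may be singular or indefinite. The theorem covers the lowest modes of a stiffness–mass pencil and the largest positive eigenvalues of $Nx=\nu Mx$.

## 5. Convergence in terms of the coupling

We now turn to the eigenvalues of $H$ itself. Suppose that a bound $\chi\ge\chi(H)$ is given, and define

$$
\Phi(g)=\min\Big\{\frac{\chi^{1/4}}{\sqrt g},\ \frac1g\Big\}.
$$

In the proofs of this section we divide $H$ and $g$ by $5$, so that $\|H\|\le1/5$ and $g\le1/10$. We write $M=SH$ and $T(t)=M-tS$. For $0<D\le1/4$, put $\tau_D=\max\{D/\sqrt\chi,D^2/9\}$. Lemma 3.2 gives

$$
\lambda_i(M+\tau_DI)\le\lambda_i+D,\qquad\tau_D^{-1/2}\le3\Phi(D). \tag{5.1}
$$

### 5.1. Accuracy of the energies without a gap

Knowing $\chi$ lets us use filters of low degree in the early bisection steps.

**Lemma 5.1.** *With the scaling above, $O(\Phi(g)\log(n/g))$ passes of width $k$ produce numbers $s,\sigma$ and an $n\times k$ orthonormal matrix $P_0$ such that*
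$$0\le s\le\lambda_k<\sigma\le\tfrac14,\qquad\sigma-s\le g/4,\qquad T(\sigma)\prec0\ \text{ on }P_0.$$

*Proof.* Start with $s=0$ and $\sigma=1/4$, and let $P_0$ hold the first $k$ coordinate vectors. While $D=\sigma-s$ exceeds $g/4$, put $t=s+D/2$ and $P=\mathrm{Filter}(T(t),k,\tau_{D/4})$.

If $T(t)\prec0$ on $P$, replace $(\sigma,P_0)$ by $(t,P)$. Otherwise Lemma 2.1(a) and (3.1) give $\lambda_k(M+\tau_{D/4}I)>t$. By (5.1) we then have $\lambda_k>s+D/4$, and we replace $s$ by $s+D/4$.

Each step multiplies $D$ by at most $3/4$. Since $\Phi(cD)\le c^{-1/2}\Phi(D)$ for $c\ge1$, the filter degrees are dominated by a geometric series with the stated sum. ∎

**Theorem 5.2.** *Let $H$ be definite with $\|H\|\le1$ and $\chi(H)\le\chi$, and let $k\le m$ and $0<g\le1/2$. With probability at least $0.99$, one can compute $X\in\mathbb C^{n\times k}$ such that*

$$
X^*SX=I,\qquad X^*SHX=\operatorname{diag}(\theta_1,\dots,\theta_k),\qquad\lambda_i\le\theta_i\le\lambda_i+g\quad(i\le k). \tag{5.2}
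$$

*This takes $O(\Phi(g)\log(n/g))$ passes of width $O(k\log^2(1/g))$.*

*Proof.* Apply Lemma 5.1. If $s=0$, Rayleigh–Ritz on $P_0$ already gives (5.2). Otherwise put $\tau=\tau_{g/2}/6$ and $P_1=\mathrm{Filter}(T(s),k,\tau)$. Since $s\le\lambda_k$, we have $\omega_{k+1}(T(s))\ge0$. Hence $T(s)\succeq-4\tau$ on $P_1^\perp$.

Let $P$ be an orthonormal basis of the range of $[P_0,P_1]$. The pencil $(M+5\tau I,S)$ satisfies (4.1) with $b=s$ and $\gamma=\tau$. Build $\mathcal V$ by Theorem 4.2 with $\eta=\tau$. The Ritz values $\theta_i'$ of this pencil satisfy
$$\min\{\theta_i',s\}\le\lambda_i(M+6\tau I)\le\lambda_i+g/2.$$

Return the first $k$ Ritz pairs of $(M,S)$ on $\mathcal V$. By (3.2), $\theta_i\le\theta_i'$. Since $\mathcal V$ contains $P_0$, also $\theta_i<\sigma\le s+g/4$. Thus $\theta_i\le\min\{\theta_i',s\}+g/4\le\lambda_i+g$. The cost follows from Lemmas 2.1 and 5.1, Theorem 4.2 and (5.1). ∎

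### 5.2. Linear convergence with a gap

Subspace methods usually carry $\ell\ge k$ vectors and converge at a rate set by $\lambda_{\ell+1}-\lambda_k$. In this setting the tolerance enters only through logarithms.

**Theorem 5.3.** *Let $H$ be definite with $\|H\|\le1$ and $\chi(H)\le\chi$. Let $k\le\ell<m$, and suppose that $\lambda_{\ell+1}-\lambda_k\ge g$ for a given $g\in(0,1/2]$. For every $\varepsilon\in(0,1/2]$, an output with the guarantee of Theorem 4.4 can be computed in*
$$O\Big(\frac{\chi^{1/4}}{\sqrt g}\log\frac{n\chi}{g\varepsilon}\Big)\ \text{ passes of width }\ O\Big(\ell\log^2\frac{n\chi}{g\varepsilon}\Big).$$

*Proof.* Take $\sigma$ from Lemma 5.1 and put $\sigma'=\sigma+g/4$. Then $\lambda_k+g/4<\sigma'\le\lambda_k+g/2$ and $\sigma'\le1/2$. Let $\tau=g/(12\sqrt\chi)$.

The eigenvectors for $\pm\lambda_i$ with $i>\ell$ span a space of codimension $2\ell$. For $y=Vc$ in this space, (3.4) and Theorem 3.1 give
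$$y^*T(\sigma')y\ge(\lambda_{\ell+1}-\sigma')\|c\|^2\ge6\tau\|y\|^2.$$
Hence $\omega_{2\ell+1}(T(\sigma')-6\tau I)\ge0$. Put $P_1=\mathrm{Filter}(T(\sigma')-6\tau I,2\ell,\tau)$. Lemma 2.1(b) gives $M-\sigma'S\succeq2\tau$ on $P_1^\perp$.

Let $P$ be an orthonormal basis of the range of $[P_1,K\bar P_1]$. By (3.3), we also have $M+\sigma'S\succeq2\tau$ on the symmetric space $P^\perp$. Averaging the two inequalities gives $M\succeq2\tau$ there.

Finally, put $\mu=\min\{\tau,\varepsilon/10\}$. Lemma 3.2 gives $\lambda_k(M+\mu I)\le\lambda_k+g/12<\sigma'$. Apply Theorem 4.3 to $(M+\mu I,S)$, with $\gamma=\tau$, the shift $\sigma'$ and a symmetric search space. The total perturbation $\mu I+E$ is structured and lies between $0$ and $(\varepsilon/5)I$. Undoing the scaling gives the guarantee. The cost follows from Lemmas 2.1 and 5.1 and Theorem 4.2. ∎

For comparison, a folded Chebyshev filter needs a number of passes per digit proportional to $(\lambda_{\ell+1}^2-\lambda_k^2)^{-1/2}$. For bounded $\chi$, Theorem 5.3 improves this by a factor of order $(\lambda_{\ell+1}+\lambda_k)^{-1/2}$. The gain is large when the wanted energies are small compared with $\|H\|$.

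## 6. Lower bounds

We first consider arbitrary algorithms, and then methods confined to Krylov spaces of $H$.

### 6.1. Arbitrary matrix-vector algorithms

An algorithm may now choose its products adaptively and at random, and all other computation is free. We need a hermitian lower bound in which the wanted eigenvalues are themselves small. The order $k/\sqrt\varepsilon$ is known for related tasks [20, 24]. We give a short proof of the version we need, using the Wishart conditioning argument of [6].

**Lemma 6.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $m\ge k/\sqrt\varepsilon$. Call a real symmetric $m\times m$ matrix $W$ admissible if $0\prec W\preceq I/2$ and $\omega_k(W)\le\varepsilon$. Suppose that, on every admissible input, an algorithm returns with probability at least $2/3$ a $k$-dimensional subspace of $\mathbb C^m$ on which $W\preceq5\varepsilon$. Then it uses at least $ck/\sqrt\varepsilon$ products with $W$ in the worst case.*

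*Proof.* Put $r=\lceil m\sqrt\varepsilon\rceil$ and $\nu=m+r+1$. Then $k\le r\le2m\sqrt\varepsilon$ and $\nu\le3m$. Let $G$ consist of the first $m$ columns of a $\nu\times\nu$ standard real Gaussian matrix, and put $\Omega=G^TG$.

By [23, Theorem 1.6], for each $l$ the $l$th smallest singular value of the square matrix is at most $Cl/\sqrt\nu$ with probability at least $0.95$, where $C$ is absolute. Use this with $l=k+r+1$ and with $l=\nu$, together with interlacing. For a suitable absolute $C_0$, the matrix $W=\Omega/(C_0m)$ is then admissible with probability at least $0.9$. On this random input the algorithm succeeds with probability at least $0.6$.

Let $t_0$ be its worst-case number of products, and stop it after $t_0$ products on every input. Split its queries into real and imaginary parts, and also query the real and imaginary parts of a basis of its output. After orthogonalization and padding, we obtain $t=2t_0+2k$ adaptive real orthonormal queries, forming a matrix $Q$. We may assume $t<m$, since otherwise the bound holds for small $\varepsilon_0$.

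Let $\Omega_i$ be the Schur complement of $\Omega$ on the orthogonal complement of the first $i$ queries. We claim that, given the random seed and the first $i$ answers, $\Omega_i$ is Wishart of order $m-i$ with $\nu-i$ degrees of freedom. Indeed, extend $\Omega_i$ by zero. Then $\Omega-\Omega_i$ is determined by those answers, so the next answer reveals only one column of $\Omega_i$, in a basis already determined. The Schur complement of the corresponding diagonal entry is Wishart with one fewer degree of freedom, and it is independent of that column [16, Theorem 3.2.10]. The claim follows by induction.

A Wishart matrix of order $p$ with $p+r+1$ degrees of freedom has expected inverse trace $p/r$. Moreover, $\Omega_t^{-1}$ is the compression of $\Omega^{-1}$ to $Q^\perp$, and $(Q^T\Omega Q)^{-1}\preceq Q^T\Omega^{-1}Q$. Therefore
$$\mathbb E\operatorname{tr}(Q^T\Omega Q)^{-1}\le\mathbb E\operatorname{tr}\Omega^{-1}-\mathbb E\operatorname{tr}\Omega_t^{-1}=t/r.$$
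On success, $Q^T\Omega Q$ has $k$ eigenvalues at most $5C_0\varepsilon m$. Hence $t/r\ge0.6\,k/(5C_0\varepsilon m)$, which gives $2t_0+2k\ge0.12\,k/(C_0\sqrt\varepsilon)$. The lemma follows for small $\varepsilon_0$. ∎

**Theorem 6.2.** *There are absolute constants $c,\varepsilon_0,g_0>0$ with the following properties.*

*(a) Let $\varepsilon\le\varepsilon_0$ and $m\ge k/\sqrt\varepsilon$. Suppose that, for every definite $H$ with $\|H\|\le1$, an algorithm returns with probability at least $2/3$ the $k$ smallest positive eigenpairs of a definite $\hat H$ with $\|\hat H-H\|\le\varepsilon$. Then it needs at least $ck/\sqrt\varepsilon$ products in the worst case.*

*(b) Let $\chi\ge1$, $g\le g_0$ and $m\ge k\Phi(g)$. Suppose that an algorithm achieves (5.2) with probability at least $2/3$ for every definite $H$ with $\|H\|\le1$ and $\chi(H)\le\chi$. Then it needs at least $ck\Phi(g)$ products in the worst case.*

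*Proof.* We embed an admissible $W$ in a Hamiltonian so that one product with $H$ costs at most two with $W$. It then suffices to extract from the output a subspace as in Lemma 6.1. Let $v=(x,y)$ be a nonzero vector in the span of the output. It satisfies $v^*Sv>0$, so $x\ne0$ and $x\ne y$.

For (a), take $A=W$ and $B=0$. By (3.2), the returned eigenvalues are at most $\omega_k(W)+\varepsilon\le2\varepsilon$. Hence
$$x^*Wx\le v^*Mv\le2\varepsilon\,v^*Sv+\varepsilon\|v\|^2\le3\varepsilon\|x\|^2.$$
The vectors $x$ form the required $k$-dimensional subspace.

For (b), put $\varepsilon=g/\sqrt\chi+g^2$. Then $\varepsilon\le2g$ and $\varepsilon^{-1/2}\le\Phi(g)\le\sqrt2\,\varepsilon^{-1/2}$. With $\theta=\lambda_k+g$, the output satisfies $v^*Mv\le\theta\,v^*Sv$. If $\chi<2$, take $A=W$ and $B=0$ again. Then $x^*Wx\le\theta\|x\|^2$, and $\theta\le\varepsilon+g\le3\varepsilon$.

If $\chi\ge2$, put $Y=\chi^{-1}I+W$ and choose
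$$A=\tfrac12(I+Y),\qquad B=\tfrac12(I-Y).$$
In the coordinates $u=(x+y)/\sqrt2$ and $w=(x-y)/\sqrt2$, we have $M=\operatorname{diag}(I,Y)$, and $S$ exchanges $u$ and $w$. Since $\chi^{-1}I\preceq Y\preceq I$, the Hamiltonian is definite, with $\|H\|=1$ and $\chi(H)\le\chi$. Its eigenvalues satisfy $\lambda_i^2=\chi^{-1}+\omega_i(W)$. On the output space,
$$\|u\|^2+w^*Yw\le2\theta\operatorname{Re}(u^*w)\le\|u\|^2+\theta^2\|w\|^2.$$
The vectors $w$ thus form a $k$-dimensional space on which $W\preceq\theta^2-\chi^{-1}$. Finally, using $g\le\sqrt\varepsilon$,
$$\theta^2-\chi^{-1}\le\varepsilon+2g\big(\chi^{-1/2}+\sqrt\varepsilon\big)+g^2\le5\varepsilon.\qquad∎$$

Together, Theorems 5.2 and 6.2 show that the worst-case overhead of the coupling in task (5.2) is $\min\{\chi^{1/4},g^{-1/2}\}$, up to logarithms.

### 6.2. Polynomial filters in $H$

For a starting block $W_0$, let $\mathcal K_d$ be the span of the columns of $H^iW_0$ and $H^iK\bar W_0$ for $0\le i\le d$. This space contains everything obtainable from $W_0$ by linear combinations, $K$-conjugation and polynomial filters of total degree $d$. In particular, it contains the search spaces of [10] up to that degree, until a first vector is locked. The next theorem shows that no choice of polynomials recovers the hermitian rate. Its placement of multiple eigenvalues at Chebyshev points follows [3].

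**Theorem 6.3.** *There is an absolute constant $C$ with the following property. Let $0<g\le1/20$, $0<\beta\le1/2$, $p\ge1$ and $m\ge Cp/(\beta g)^2$, and put $d=\lfloor1/g\rfloor$. There is a random definite Hamiltonian with*
$$\|H\|\le1,\qquad\chi(H)=\frac{1+\beta}{1-\beta},\qquad\lambda_1=g,\qquad\lambda_2=4g,$$
*such that, for every $n\times p$ block $W_0$ independent of $H$, the following holds with probability at least $0.9$. Every positive Ritz value on every subspace of $\mathcal K_d$ exceeds $\lambda_1+g$.*

*Proof.* Put $c=(1-\beta^2)^{-1/2}$, $s=\beta c$ and
$$\Gamma_\pm=\begin{bmatrix}c&\pm s\\\mp s&-c\end{bmatrix},\qquad S_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$
A direct calculation gives $\Gamma_\pm^2=I$, $\|\Gamma_\pm\|\le\sqrt3$, $S_2\Gamma_\pm\succeq I/2$ and $S_2\Gamma_\pm\succeq S_2$.

Choose $\zeta_0,\dots,\zeta_d>0$ so that their squares are the Chebyshev extreme points of $[16g^2,1/4]$. Split the indices $2,\dots,m$ into $2(d+1)$ groups labelled $(j,\pm)$, each of size at least $h=mg/4$. Let $A$ and $B$ be diagonal, with entries $(g,0)$ at index $1$ and $(c\zeta_j,\pm s\zeta_j)$ on group $(j,\pm)$. Conjugate both by the same Haar-distributed real orthogonal matrix. The resulting $H$ has the stated norm, coupling and eigenvalues.

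We work in the coordinates in which $A$ and $B$ are diagonal. There the real and imaginary parts of both halves of $W_0$ lie in a uniformly random subspace of dimension $4p$. We represent it as the range of an $m\times4p$ standard real Gaussian matrix $G$. Let $G_1$ be its first row, and let $G_{j,\pm}$ hold its rows in group $(j,\pm)$.

Markov's inequality gives $\|G_1\|^2\le80p$ with probability at least $0.95$. A Gaussian matrix with at least $h$ rows and $4p$ columns has smallest singular value at least $\sqrt h-\sqrt{4p}-t$, except with probability $e^{-t^2/2}$ [8, Theorem II.13]. Take $t=\sqrt h/4$ and a union bound over the groups. For large $C$, all the $G_{j,\pm}$ then have smallest singular value at least $\sqrt h/2$ with probability at least $0.95$. Assume that both events hold.

Every $v\in\mathcal K_d$ has the form $\sum_{i\le d}H^i(I_2\otimes G)w_i$. Let $e(z)$ and $o(z)$ be the even and odd parts of the vector polynomial $\sum_iw_iz^i$. Write $v=v_1+v'$, where $v_1$ is the component belonging to index $1$. On group $(j,\pm)$, the vector $v$ equals
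$$(I_2\otimes G_{j,\pm})\big(e(\zeta_j)+(\Gamma_\pm\otimes I)\,o(\zeta_j)\big).$$
With $a=2\|v'\|/\sqrt h$, we get $\|e(\zeta_j)+(\Gamma_\pm\otimes I)o(\zeta_j)\|\le a$ for both signs. The difference $\Gamma_+-\Gamma_-$ is $2s$ times an orthogonal matrix. Hence $\|o(\zeta_j)\|\le a/\beta$ and $\|e(\zeta_j)\|\le3a/\beta$.

Both $e(z)$ and $o(z)/z$ are polynomials in $z^2$ of degree at most $d$. Evaluate them at $z=g$ by Lagrange interpolation at the nodes $\zeta_j^2$. Outside the interval of the nodes, the absolute values of the Lagrange polynomials sum to the absolute value of the rescaled Chebyshev polynomial. At $g^2$ this is at most $\big((1+8g)/(1-8g)\big)^d$, which is bounded by an absolute constant $C_1$. Since $g\le\zeta_j$, we obtain
$$\|v_1\|\le\|G_1\|\big(\|e(g)\|+\|o(g)\|\big)\le\frac{8C_1\sqrt{80p}}{\beta\sqrt h}\,\|v'\|\le\frac12\|v'\|$$
for large $C$.

Finally, on each group the matrix $M-2gS$ acts as
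$$(\zeta_j-2g)S_2\Gamma_\pm+2g(S_2\Gamma_\pm-S_2)\succeq gI,$$
and at index $1$ it is at least $-gI$. Thus $v^*(M-2gS)v\ge g(\|v'\|^2-\|v_1\|^2)>0$ for every nonzero $v\in\mathcal K_d$. By (3.1), all positive Ritz values exceed $2g$. ∎

On these Hamiltonians $\chi\le3$, so Theorem 5.2 reaches accuracy $g$ in $O(g^{-1/2}\log(n/g))$ passes. When $n$ is polynomial in $1/g$, this is a quadratic separation up to a logarithm. It comes from applying $M$ and the sign flip $S$ separately, which lets the search space leave $\mathcal K_d$ at no additional cost per pass.

## 7. Conclusion

The position of the lowest excitation energies in the middle of the spectrum does not make the definite Bethe–Salpeter problem harder than a hermitian one. At a given backward error, the two have the same worst-case matrix-vector complexity up to logarithms, and the same is true of the smallest positive eigenpairs of every hermitian pencil with $M\succ0$. The coupling affects the cost through the sensitivity of the energies, at the sharp worst-case rate $\min\{\chi^{1/4},g^{-1/2}\}$. The further loss from folding belongs to polynomial filters in $H$ and can be avoided with hermitian filters, positive definite solves and one oblique Rayleigh–Ritz step.

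These are complexity results in exact arithmetic. We have not analyzed rounding errors or run experiments, and the search space is wider than that of [10] by two logarithmic factors. Whether those factors can be removed remains open.
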